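# Unbounded Affine Scaling Sequences in Linear Programming Converge in Direction without Nondegeneracy Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the affine scaling method on unbounded linear programming problems. We prove, with no nondegeneracy assumption and for arbitrary step lengths that keep the iterates interior, that every unbounded sequence of iterates converges in direction. The limit is the analytic center of a face of the polyhedron of normalized improving rays. When each step goes a fixed fraction α ∈ (0,1) of the way to the boundary, this convergence is Q-quadratic, and the starting points that lead to a non-extreme limit ray form a null set. For such steps we also give a stopping rule which returns an exact ray within O(nL) iterations after the objective has fallen one unit below all vertex values. Here α is fixed and L is the length of the rational input. For α ≤ 2/3, every run on an unbounded problem either stops with a ray or is unbounded.

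## §1. Introduction

The affine scaling method is due to Dikin [5] and was rediscovered in [3, 15]. Wei [16] considered the version that moves a fixed fraction α of the way to the boundary, under a primal nondegeneracy hypothesis called the condition F. His main result has two halves. If the problem is bounded, the iterates converge to an optimal solution. If it is unbounded, they converge to a ray direction, and the normalized projected gradient converges to a vector with entries $0$ and $-1/\sqrt l$. The second half also uses nondegeneracy of every ray.

The first half has since been studied thoroughly for degenerate problems. Tseng and Luo [11] proved convergence of the iterates, and Tsuchiya and Muramatsu [13] proved optimality of the limit for α ≤ 2/3; see also [9]. For α near 1 the iterates can converge to a nonoptimal point [8, 10]. For an unbounded sequence, the estimates in these papers imply that the objective tends to $-\infty$ and that every accumulation direction is an improving ray. To our knowledge, the existence of a limit direction, its location and the rate of approach have not been established without nondegeneracy. Limits of continuous trajectories for solvable problems are treated in [1], and convergence to a ray for a first-order method is treated in [2].

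This paper removes the condition F from the second half of Wei's result and strengthens the conclusion in four ways.

1. For arbitrary step lengths that preserve positivity, an unbounded sequence converges in direction to one of finitely many *central rays*, and the normalized projected gradient converges (Theorem 3.1).
2. For each fixed α ∈ (0,1), consider the iterates whose objective is at least δ below all vertex values. At all but $O(n(L+\log(1/\delta)))$ of them, the normalized projected gradient is within δ of a vector of Wei's form, and one further projection gives an exact ray (Theorem 3.2). The term $n\log(1/\delta)$ cannot be improved for small δ.
3. For each fixed α ∈ (0,1), the direction of an unbounded sequence converges Q-quadratically (Theorem 4.1).
4. For each fixed α ∈ (0,1), a non-extreme limit ray occurs only for a null set of starting points (Theorem 4.2).

Items 2–4 have no counterpart in [16] even under the condition F. We do not enlarge the range of α for which the first half is known.

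Normalizing the iterates by the objective, and reading the resulting step as a Newton step for an analytic center, are known devices [10, 12]. Our main new tools are a truncated form of Karmarkar's potential [6], which is nonnegative and decreases for every step length once the objective is low enough (Lemma 3.4), and a reverse inequality for it (Lemma 3.7).

## §2. Algorithm

The LP problem is

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{2.1}$$

where $A$ is $m\times n$ of rank $m$ and $1\le m<n$. Let $S$ be the feasible region and $S^\circ$ the set of its strictly positive points. We assume throughout that $S^\circ\neq\emptyset$ and that $c$ is not in the row space of $A$.

Norms are Euclidean unless marked. We write $e$ for the vector of ones and $e_I$ for the indicator vector of a set $I$. An *improving ray* is a vector $r\ge0$ with $Ar=0$ and $c^Tr<0$.

For any $x$ with no zero component, put $D=\operatorname{diag}(x)$ and

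$$y=(AD^2A^T)^{-1}AD^2c,\quad s=c-A^Ty,\quad u=Ds,\quad p=\frac{u}{\|u\|},\quad g=-\frac{Du}{\|u\|^2}. \tag{2.2}$$

If $P$ is the orthogonal projection onto $\ker AD$, then $u=PDc\ne0$. This is the projected gradient $c_p$ of [16]. It follows that

$$Ag=0,\qquad c^Tg=-1. \tag{2.3}$$

Multiplying $x$ by a positive number does not change $y,s,p,g$ or $P$. The *condition F* of [16] requires $AD^2A^T$ to be nonsingular for all $x\in S$. We assume it only where this is stated.

An *affine scaling sequence* is a sequence in $S^\circ$ satisfying

$$x^{k+1}=x^k-\tau_kD_kp^k,\qquad \tau_k>0. \tag{2.4}$$

The method of [16] is the following special case.

**Algorithm A.** Choose $\alpha\in(0,1)$ and $x^0\in S^\circ$. For $k=0,1,\dots$:

(1) Compute $p^k$ and $q_k=\max_ip_i^k$.

(2) If $q_k\le0$, stop. Then $g^k$ is an improving ray.

(3) Otherwise apply (2.4) with $\tau_k=\alpha/q_k$.

To describe the limits, let

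$$Q=\{v\ge0: Av=0,\ c^Tv=-1\},\qquad H_I=\{\xi: A\xi=0,\ c^T\xi=0,\ \xi_i=0\ (i\notin I)\}.$$

**Definition 2.1.** *A point $\bar v\in Q$ with support $I$ is a central ray if it maximizes $\sum_{i\in I}\log v_i$ among the points of $Q$ with support $I$. Equivalently,*

$$\sum_{i\in I}\xi_i/\bar v_i=0\quad\text{for all }\xi\in H_I. \tag{2.5}$$

By strict concavity there is at most one central ray for each $I$. The central rays with $H_I=\{0\}$ are exactly the vertices of $Q$, that is, the normalized improving extreme rays of the recession cone of $S$.

We use one known fact, which goes back to Dikin and follows from the Cauchy–Binet formula [4, 14]. If $M$ has full row rank and $D$ is nonsingular and diagonal, then $D^2M^T(MD^2M^T)^{-1}$ is a convex combination of the inverses $M_B^{-1}$ of the bases of $M$, each padded with zero rows outside $B$.

For every basis $B$ of $A$, feasible or not, let $y_B=A_B^{-T}c_B$. Put

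$$\sigma=\max_B\|c-A^Ty_B\|_\infty,\qquad \zeta=\min_Bb^Ty_B,\qquad \Delta=\max_Bb^Ty_B-\zeta .$$

Let $\chi\ge1$ be the largest absolute value of an entry of the matrices $A_B^{-1}A$. Let $K$ be the largest $\infty$-norm of a basic solution of the system (2.3). The least objective value at a vertex of $S$ is denoted by $z_V$, so $\zeta\le z_V\le\zeta+\Delta$.

Every solution $z$ of (2.3) satisfies $u^TD^{-1}z=-1$. Hence $g$ is the solution that minimizes $\|D^{-1}z\|$. Apply the quoted fact to $A$, and to $A$ with the row $c^T$ appended. It shows that $y$ is a convex combination of the $y_B$ and that $g$ is a convex combination of basic solutions of (2.3). Thus

$$\|s\|_\infty\le\sigma,\qquad 0\le b^Ty-\zeta\le\Delta,\qquad \|g\|_\infty\le K. \tag{2.6}$$

Each step (2.4) is a positive multiple of $g^k$. This gives the estimate of Tseng and Luo [11]:

$$\|x^k-x^j\|_\infty\le K(c^Tx^j-c^Tx^k),\qquad j\le k. \tag{2.7}$$

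So an infinite affine scaling sequence either converges, or is unbounded with $c^Tx^k\to-\infty$.

## §3. Limit Direction and Stopping Rule in the Unbounded Case

The test $q_k\le0$ may never be met on an unbounded problem (Example 3.9). We therefore consider a second test, in the spirit of Ye's projection onto an optimal face [17].

**Rule B.** At $x\in S^\circ$, let $\Lambda=\{i:p_i\le-1/(2\sqrt n)\}$. Let $z$ be the orthogonal projection of the vector of ones in $\mathbb R^\Lambda$ onto $\ker A_\Lambda D_\Lambda$. Put $r_i=x_iz_i$ for $i\in\Lambda$ and $r_i=0$ otherwise. The rule *succeeds* if $r\ge0$ and $r\ne0$.

When the rule succeeds, $r$ is an improving ray. Indeed $Ar=0$, and $c^Tr=s^Tr<0$ because $s_i<0$ on $\Lambda$.

**Theorem 3.1.** *Let $x^k$ be any unbounded affine scaling sequence. There is a central ray $\bar v$, with support $I$ of size $l$, such that*

$$\frac{x^k}{|c^Tx^k|}\to\bar v,\qquad g^k\to\bar v,\qquad p^k\to-\frac{e_I}{\sqrt l},\qquad \frac{\|u^k\|}{|c^Tx^k|}\to\frac1{\sqrt l}. \tag{3.1}$$

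*Rule B succeeds at $x^k$ for all large $k$.*

For the quantitative statement, let

$$\mathcal P=\{-e_I/\sqrt{|I|}: I\ne\emptyset\},\qquad \kappa=\max\{n,\sigma,|\zeta|,\Delta,\chi,K,\|x^0\|_\infty,|c^Tx^0|\}.$$

If $A,b,c,x^0$ are rational with total binary length $L$, then $\log\kappa=O(L)$ by Cramer's rule.

**Theorem 3.2.** *Let $\alpha\in(0,1)$ and $\delta\in(0,1]$. In any run of Algorithm A, consider the indices $k$ with $c^Tx^k\le z_V-\delta$. With at most*

$$C_0\,\frac n\alpha\,\log\frac{\kappa}{\alpha\delta} \tag{3.2}$$

*exceptions, $\operatorname{dist}(p^k,\mathcal P)\le\delta$ and Rule B succeeds at $x^k$. Here $C_0$ is an absolute constant.*

This theorem does not bound the number of iterations before the objective passes $z_V-\delta$. Also, the nearby member of $\mathcal P$ may change during the run.

The proofs rest on several lemmas. Call $x\in S^\circ$ *low* if $c^Tx<\zeta$. For a low point define

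$$R=\zeta-c^Tx,\qquad v=\frac xR,\qquad w=-\frac{Ru}{\|u\|^2},\qquad d=e-w.$$

Then

$$\|w\|=\frac R{\|u\|},\qquad p=-\frac w{\|w\|},\qquad g_i=v_iw_i,\qquad w_i=-\|w\|^2v_is_i. \tag{3.3}$$

Put $\eta=1/(2n\sigma)$. A superscript $+$ marks the value after one step (2.4).

**Lemma 3.3.** *Let $x$ be low and let $\beta=b^Ty-\zeta\in[0,\Delta]$. For every low point $x'$, with associated $R'$ and $v'$,*

$$\sum_iw_i\frac{v_i'}{v_i}=\|w\|^2\Big(1+\frac\beta{R'}\Big). \tag{3.4}$$

*Consequently*

$$d^Tw\ge0,\qquad \|w\|^2\le n,\qquad |w_i|\le\frac{v_i}{2\eta}. \tag{3.5}$$

*For each step (2.4) from $x$ there is $t\in(0,1)$ such that*

$$v^+=(1-t)v+tg,\qquad v_i^+=v_i(1-td_i),\qquad \frac1{R^+}=\frac{1-t}R. \tag{3.6}$$

*In Algorithm A, $t=\alpha/(\alpha+\mu)$, where $\mu=\max_i(-w_i)>0$.*

*Proof.* We have $-s^Tx'=b^Ty-c^Tx'=R'+\beta$. With (3.3), this gives (3.4). Taking $x'=x$ gives $\|w\|^2\le e^Tw\le\sqrt n\|w\|$, which proves the first two parts of (3.5). The third follows from (3.3) and (2.6).

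Let $\theta=\tau/\|w\|$. Then $x_i^+=x_i(1+\theta w_i)$ and $R^+=R+\tau\|u\|=R(1+\theta)$. So (3.6) holds with $t=\theta/(1+\theta)$. In Algorithm A, $q=\mu/\|w\|$, and hence $\theta=\alpha/\mu$. ∎

For a low point, let $I=\{i:v_i>\eta\}$ and let $J$ be its complement. Define

$$\psi(z)=\begin{cases}z/\eta,&0\le z\le\eta,\\ 1+\log(z/\eta),&z\ge\eta,\end{cases}$$

$$\Psi=\sum_{i=1}^n\psi(v_i),\qquad f=\sum_{i\in J}\frac{v_i}\eta,\qquad E=\sum_{i\in I}d_i^2+\frac f4 .$$

**Lemma 3.4.** *At a low point, $I\neq\emptyset$ and*

$$\|w-e_I\|\le\sqrt E,\qquad \big\|p+e_I/\sqrt{|I|}\big\|\le2\sqrt E. \tag{3.7}$$

*Every step (2.4) from a low point satisfies*

$$v_i^+\le(1-t/2)v_i\quad(i\in J),\qquad I^+\subseteq I,\qquad \Psi^+\le\Psi-tE. \tag{3.8}$$

*Proof.* Since $1\le-s^Tv\le n\sigma\|v\|_\infty$, some $v_i$ is at least $2\eta$. So $I\ne\emptyset$.

Put $\varphi_i=v_i\psi'(v_i)=\min(1,v_i/\eta)$. For $i\in J$, (3.5) gives $|w_i|\le\varphi_i/2\le1/2$, and so $w_i^2\le\varphi_i/4$. This proves the first inequality in (3.7). The second follows from the general inequality $\big\|a/\|a\|-a'/\|a'\|\big\|\le2\|a-a'\|/\|a'\|$.

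For $i\in J$ we also have $d_i\ge1/2$. With (3.6), this gives the first two assertions of (3.8).

The function $\psi$ is concave and continuously differentiable, so $\Psi^+\le\Psi-t\sum_i\varphi_id_i$. Since $d^Tw\ge0$,

$$\sum_i\varphi_id_i\ \ge\ \sum_i(\varphi_i-w_i)d_i\ =\ \sum_{i\in I}d_i^2+\sum_{i\in J}(\varphi_i-w_i)d_i .$$

Each term of the last sum is at least $\varphi_i/4$. The right side is therefore at least $E$. ∎

**Lemma 3.5.** *Let $\bar v$ be a central ray with support $\bar I$. Along any sequence of low points with $v\to\bar v$, we have $w\to e_{\bar I}$ and $g\to\bar v$.*

*Proof.* By (3.5), $w$ is bounded and $w_i\to0$ for $i\notin\bar I$. For $\xi\in H_{\bar I}$ we have $s^T\xi=0$, so (3.3) gives

$$\sum_{i\in\bar I}w_i\xi_i/v_i=0. \tag{3.9}$$

Let $\bar w$ be an accumulation point of $w$. By (2.3) and (3.3), the vector with components $\xi_i=\bar v_i(1-\bar w_i)$ lies in $H_{\bar I}$. For this $\xi$, subtract the limit of (3.9) from (2.5). The result is $\sum_{i\in\bar I}(1-\bar w_i)^2=0$. Thus $w\to e_{\bar I}$, and $g\to\bar v$ by (3.3). ∎

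**Lemma 3.6.** *Rule B succeeds at every low point with $E\le1/(32n\chi)$.*

*Proof.* Since $2\sqrt E<1/(2\sqrt n)$, (3.7) gives $\Lambda=I$.

Choose a basis $B$ of $A$ that contains a maximal independent set of columns of $A_I$. The vector $A_Jg_J=-A_Ig_I$ lies in the range of $A_I$. Hence $\xi=A_B^{-1}A_Jg_J$, padded with zeros, is supported in $I$. It satisfies

$$A_I(g_I+\xi_I)=0,\qquad \|\xi\|_\infty\le\chi\|g_J\|_1\le\chi\eta f/2\le2\chi\eta E.$$

So the vector $(w_i+\xi_i/v_i)_{i\in I}$ lies in $\ker A_ID_I$. Its distance from the vector of ones is at most $\sqrt E+2\sqrt n\,\chi E<1$. The projection $z$ is at least as close, and therefore $z>0$. ∎

**Lemma 3.7.** *Let $x^j$ and $x^k$, $j<k$, be low points of an affine scaling sequence with $I_j=I_k$ and $E_k\le1/4$. Put $\varepsilon_j=f_j+n\Delta/R_j$. Then*

$$\Psi_j-\Psi_k\le E_k+2\varepsilon_j .$$

*Proof.* Write $I=I_k$, $J=J_k$, $w=w^k$, $d=d^k$ and $\rho_i=v_i^j/v_i^k$. By (3.4) and (3.5),

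$$\sum_{i=1}^nw_i(\rho_i-1)\le n\Delta/R_j .$$

For $i\in J$ we have $\rho_i\ge1$ by (3.8), so $|w_i(\rho_i-1)|\le|w_i|\rho_i\le v_i^j/(2\eta)$. Hence

$$\sum_{i\in I}w_i(\rho_i-1)\le n\Delta/R_j+f_j/2 .$$

For $i\in I$ we have $|d_i|\le1/2$. From $\log(w_i\rho_i)\le w_i\rho_i-1$ we get

$$\log\rho_i\le w_i(\rho_i-1)+(w_i-1-\log w_i)\le w_i(\rho_i-1)+d_i^2 .$$

Sum over $I$ and use $\Psi_j-\Psi_k\le\sum_{i\in I}\log\rho_i+f_j$. ∎

**Lemma 3.8.** *If $G=z_V-c^Tx>0$, then a step of Algorithm A from $x$ gives $G^+\ge(1+\alpha/\sqrt n)G$.*

*Proof.* Write $x=\hat x+r$, where $\hat x$ is a convex combination of vertices of $S$, $r\ge0$ and $Ar=0$. Then $r\le x$, and

$$G\le-c^Tr=-u^TD^{-1}r\le\sqrt n\,\|u\|.$$

The step lowers the objective by $\alpha\|u\|/q\ge\alpha\|u\|$. ∎

We can now prove the two theorems.

*Proof of Theorem 3.1.* By (2.7), $c^Tx^k\to-\infty$, so we may assume that all $x^k$ are low. Since $R_k\to\infty$, (3.6) gives $\prod(1-t_k)=0$, and hence $\sum t_k=\infty$.

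By Lemma 3.4, the sets $I_k$ are eventually equal to one nonempty set $I$, and $v_i^k\to0$ for $i\notin I$. The sequence $\Psi_k$ is nonincreasing, so $v^k$ is bounded. Also

$$Av^k=b/R_k,\qquad c^Tv^k=-1+\zeta/R_k. \tag{3.10}$$

Thus every accumulation point of $v^k$ lies in $Q$, has support $I$, and has components at least $\eta$ on $I$.

Since $\Psi\ge0$, we have $\sum t_kE_k<\infty$. There is therefore a subsequence along which $E_k\to0$ and $v^k$ converges, say to $\bar v$. Along it, $w^k\to e_I$ by (3.7). Identity (3.9) holds for every index set. Passing to the limit in it, for the set $I$, gives (2.5). So $\bar v$ is central.

Because $\Psi_k$ converges, all accumulation points of $v^k$ have the same value of $\sum_{i\in I}\log v_i$. The maximizer $\bar v$ is unique, so the whole sequence $v^k$ tends to $\bar v$.

Lemma 3.5 now gives $w^k\to e_I$ and $g^k\to\bar v$. Together with (3.3) and $R_k/|c^Tx^k|\to1$, this proves (3.1). It also gives $E_k\to0$, so Lemma 3.6 applies for all large $k$. ∎

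*Proof of Theorem 3.2.* All implied constants in this proof are absolute. If the run stops, we count its last index as an exception.

We have $R_k\ge z_V-c^Tx^k-\Delta$. By Lemma 3.8, only $O(\alpha^{-1}\sqrt n\log(\kappa/\delta))$ of the indices under consideration have $R_k<1$. Put

$$\gamma=\min\{\delta^2/4,\ 1/(32n\chi)\}.$$

By (3.7) and Lemma 3.6, it remains to count the indices with $R_k\ge1$ and $E_k>\gamma$.

For $R_k\ge1$, (2.7) gives $\|v^k\|_\infty\le\|x^0\|_\infty+K(1+|c^Tx^0-\zeta|)$. Hence $\Psi_k=O(n\log\kappa)$. By (3.7), $\mu_k\le\sqrt{E_k}$, so

$$t_k\ge\frac\alpha{1+\sqrt{E_k}}.$$

A step with $E_k>1/4$ therefore lowers $\Psi$ by at least $\alpha/6$. There are $O(\alpha^{-1}n\log\kappa)$ such steps.

Call the other indices with $R_k\geq1$ *quiet*. They satisfy $t_k\ge\alpha/2$. By (3.8), the indices with $R_k\ge1$ form at most $n$ intervals on which $I_k$ is constant. Fix one such interval.

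Within it, $\varepsilon_k\le n(1+\Delta)$ and $\varepsilon_{k+1}\le(1-t_k/2)\varepsilon_k$. After $O(\alpha^{-1}\log(\kappa/(\alpha\gamma)))$ quiet indices, we therefore have $\varepsilon_k\le\alpha\gamma/8$ for the rest of the interval.

Let $j$ be the first later quiet index of the interval with $E_j>\gamma$, if there is one. For $k>j$ put $Y_k=\Psi_j-\Psi_k$. This sequence is nondecreasing, and

$$Y_k\ge t_jE_j\ge\alpha\gamma/2\ge4\varepsilon_j .$$

At every quiet index $k>j$ of the interval, Lemma 3.7 gives $E_k\ge Y_k/2$. Consequently

$$Y_k\le1/2,\qquad Y_{k+1}\ge Y_k+t_kE_k\ge(1+\alpha/4)Y_k .$$

There are only $O(\alpha^{-1}\log(1/(\alpha\gamma)))$ such indices. Summing over the intervals gives (3.2). ∎

**Example 3.9.** For $n\ge4$, minimize $x_{n-1}-(x_1+\dots+x_{n-2})$ subject to $x_n=1$ and $x\ge0$. Here $s=c$ and $z_V=0$. Since $u_{n-1}>0$, Algorithm A never stops. It reads

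$$x_{n-1}^+=(1-\alpha)x_{n-1},\qquad x_i^+=x_i(1+\alpha x_i/x_{n-1})\quad(i\le n-2).$$

Start with $x^0_{n-1}=\alpha$ and $1\le x_i^0\le x_1^0=2$ for $i\le n-2$. Then $\kappa\le2n$, and throughout the run $c^Tx^k<-1$ and $\alpha x_i/x_{n-1}\ge1$ for $i\le n-2$.

Put $\ell_i=\log(x_1/x_i)$. The derivative of $\log(1+\exp z)$ lies in $[1/2,1]$ for $z\ge0$, so

$$\tfrac32\ell_i\le\ell_i^+\le2\ell_i .$$

The limit ray is thus supported on the indices $i\le n-2$ with $x_i^0=2$. In particular, non-extreme central rays do occur.

Now let $\delta\le n^{-2}$, and suppose that $4\sqrt n\,\delta<\ell_i\le1$ for some $i$. Since $|p_1|\ge1/\sqrt n$, both $|p_1|$ and $|p_i|$ exceed $\delta$, and $|p_1-p_i|\ge\ell_i/(2\sqrt n)>2\delta$. Hence $\operatorname{dist}(p,\mathcal P)>\delta$.

If $\ell_i^0>0$ is small, $\ell_i$ stays in this range for at least $\lfloor\log_2(1/(4\sqrt n\,\delta))\rfloor$ iterations. Its evolution depends only on $x_1$, $x_i$ and $x_{n-1}$. So we may choose $\ell_2^0,\dots,\ell_{n-2}^0$ successively so small that these periods are disjoint. This produces $\Omega(n\log(\kappa/\delta))$ exceptions. For fixed α and $\delta\le n^{-2}$, the bound (3.2) is therefore attained on this family up to a constant factor.

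## §4. Convergence

This section concerns Algorithm A. We determine the rate of convergence and the typical limit ray, and then give the replacement for Theorems 4.1 and 4.2 of [16].

**Theorem 4.1.** *Let $\alpha\in(0,1)$, and suppose that Algorithm A generates an unbounded sequence, with limit ray $\bar v$. There are constants $C,a>0$, depending on the run, such that for all large $k$*

$$\Big\|\frac{x^{k+1}}{|c^Tx^{k+1}|}-\bar v\Big\|\le C\,\Big\|\frac{x^k}{|c^Tx^k|}-\bar v\Big\|^2,\qquad c^Tx^k\le-\exp(a2^k).$$

**Theorem 4.2.** *Let $\alpha\in(0,1)$. The starting points from which Algorithm A generates an unbounded sequence with a non-extreme limit ray form a set of $(n-m)$-dimensional Lebesgue measure zero.*

**Theorem 4.3.** *Suppose that the LP problem is unbounded and that at least one of the following holds:*

(a) $\alpha\le2/3$;

(b) *the condition F;*

(c) $c^Tx^0<z_V$.

*Then Algorithm A either stops with an improving ray, or generates an unbounded sequence that satisfies (3.1) and the estimates of Theorem 4.1. In the second case the limit ray is extreme, except for a null set of starting points.*

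We need four lemmas. Let $\mathcal V$ be the set of vectors $v=x/R$ with $x$ low. It is convex, being the image of a convex set under a linear-fractional map with positive denominator. Every $\bar v\in Q$ lies in its closure, as one sees from the points $x+\lambda\bar v$ with $\lambda\to\infty$.

By homogeneity, $g=g(v)$ and $w_i=g_i(v)/v_i$. These formulas define smooth functions of $v$ on the positive orthant. Write $V=\operatorname{diag}(v)$.

**Lemma 4.4.** *At every $x$ with no zero component, the map $h(x)=D^2s$ has derivative*

$$h'(x)=2DP\operatorname{diag}(s). \tag{4.1}$$

*For $v\in\mathcal V$, let $M=\operatorname{diag}(w_i/v_i)$, and let $\Pi$ be the orthogonal projection onto $\{z:AVz=0,\ c^TVz=0\}$. Then*

$$g'(v)=2V\Pi M,\qquad w'(v)=2\Pi M-M,\qquad \|M\|\le1/(2\eta). \tag{4.2}$$

*In particular, $w$ is Lipschitz on $\mathcal V$.*

*Proof.* For any $\xi$,

$$D^{-1}h'\xi=2\operatorname{diag}(s)\xi-DA^Ty'\xi .$$

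The left side lies in $\ker AD$, because $Ah\equiv0$. Applying $P$ gives (4.1).

Now evaluate $h$, $u$ and $P$ at $v$. We have $g=-h/(c^Th)$, $c^Th=\|u\|^2$ and $c^Th'=2u^T\operatorname{diag}(s)$. Hence

$$g'=-2V(P-pp^T)\operatorname{diag}(s)/\|u\|^2 .$$

Here $P-pp^T=\Pi$ and $-\operatorname{diag}(s)/\|u\|^2=M$. Differentiating $w=V^{-1}g$ gives the formula for $w'$. The bound on $M$ is (3.5). ∎

**Lemma 4.5.** *Let $\bar v$ be a central ray with support $I$. There are a ball $U$ about $\bar v$ and a constant $C_1$ with the following property. Suppose that two infinite runs of Algorithm A start at low points, and that their normalized iterates $v^k,\tilde v^k$ all lie in $U$. Then*

$$\|v^0-\tilde v^0\|\le C_1\operatorname{dist}(v^0-\tilde v^0,H_I). \tag{4.3}$$

*The same holds when $\tilde v^k$ is replaced by the constant sequence $\bar v$.*

*Proof.* On $\mathcal V$ define

$$\mu(v)=\max\{0,\max_i(-w_i)\},\qquad t(v)=\frac\alpha{\alpha+\mu(v)},\qquad \Phi(v)=g(v)+(1-t(v))(v-g(v)).$$

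By (3.6), $v^{k+1}=\Phi(v^k)$. Write $\xi=\xi_H+\xi_\perp$ for the orthogonal decomposition with respect to $H_I$, and let $J$ be the complement of $I$. Below, $o(1)$ refers to $v\to\bar v$ in $\mathcal V$, uniformly in $\xi$.

By (4.2), $g'$ is bounded on $\mathcal V$ near $\bar v$. For any $\xi$, the vector $z=g'\xi$ satisfies $Az=0$, $c^Tz=0$ and $\|z_J\|=o(1)\|\xi\|$. Since $H_I$ is the kernel of the fixed linear map $z\mapsto(Az,c^Tz,z_J)$, we obtain

$$\|(g'\xi)_\perp\|=o(1)\|\xi\|.$$

If $\xi\in H_I$, then $\Pi V^{-1}\xi=V^{-1}\xi$, and $\|M\xi-V^{-1}\xi\|=o(1)\|\xi\|$ by Lemma 3.5. So

$$\|g'\xi-2\xi\|=o(1)\|\xi\|\qquad(\xi\in H_I).$$

The two factors $1-t(v)$ and $v-g(v)$ are Lipschitz near $\bar v$, and both tend to zero by Lemma 3.5. Their product therefore has an arbitrarily small Lipschitz constant on $U\cap\mathcal V$ when $U$ is small.

Integrate the estimates for $g'$ along segments in the convex set $U\cap\mathcal V$. We find a constant $C\ge1$, and then a ball $U$, such that for $v,\tilde v\in U\cap\mathcal V$ the differences $\xi=v-\tilde v$ and $\xi^+=\Phi(v)-\Phi(\tilde v)$ satisfy

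$$\|\xi^+_\perp\|\le\frac{\|\xi\|}{8C},\qquad \|\xi^+_H-2\xi_H\|\le\frac{\|\xi\|}{8C}+C\|\xi_\perp\|. \tag{4.4}$$

Letting $\tilde v\to\bar v$ shows that (4.4) also holds for $\tilde v=\bar v$, with $\Phi(\bar v)=\bar v$.

Suppose that $\|\xi_H\|>4C\|\xi_\perp\|$. Then $\|\xi\|\le2\|\xi_H\|$, and (4.4) gives

$$\|\xi_H^+\|\ge\tfrac32\|\xi_H\|,\qquad 4C\|\xi_\perp^+\|\le\|\xi_H\|<\|\xi_H^+\|.$$

So the supposed inequality persists, and the difference grows geometrically. This is impossible for two sequences that remain in $U$. Hence (4.3) holds with $C_1=1+4C$. ∎

**Lemma 4.6.** *Let $T$ be the iteration map of Algorithm A, defined on $\{x\in S^\circ:\max_ip_i>0\}$. The preimage under $T$ of a null subset of $\mathcal A=\{x:Ax=b\}$ is null.*

*Proof.* At each point, $T$ agrees with one of the rational maps

$$T_i(x)=x-\frac{\alpha x_i}{h_i(x)}\,h(x)$$

of $\mathcal A$ into itself, for an index $i$ with $h_i(x)>0$. Fix an $i$ that occurs in this way. It suffices to show that the Jacobian determinant of $T_i$ on $\mathcal A$ is not identically zero. This determinant is rational, so $T_i$ is then a local diffeomorphism outside a null set. For this purpose we may use points of $\mathcal A$ with components of either sign.

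Since $g$ is a convex combination of basic solutions of (2.3), some basic solution $z$ has $z_i\neq0$. Let $N$ be its set of $n-m-1$ nonbasic indices. The vectors in $\ker A$ that vanish on $N$ are the multiples of $z$. Hence $(x_N,x_i)$ are affine coordinates on $\mathcal A$, and $\{x\in\mathcal A:x_N=0\}$ is a line with direction $z$.

Choose $\hat x$ on this line with $\hat x_j\ne0$ whenever $z_j\neq0$. Let $x\to\hat x$ through points of $\mathcal A$ with no zero component. Such points are dense in $\mathcal A$, because $S^\circ\ne\emptyset$.

By (2.6), $h$ stays bounded and $h_N\to0$. The vector $h+\|u\|^2z$ is annihilated by $A$ and $c^T$, and its nonbasic part tends to zero. So the whole vector tends to zero. Moreover

$$1=|u^TD^{-1}z|\le\|u\|\,\|D^{-1}z\|,$$

and $\|D^{-1}z\|$ stays bounded. Thus $\|u\|$, and with it $|h_i|$, stays away from zero.

By (4.1), $h'$ stays bounded and its rows indexed by $N$ tend to zero. It follows that $\alpha x_i/h_i$ and its gradient stay bounded. For $j\in N$, the gradient of $(T_i(x))_j-x_j$ therefore tends to zero. Finally, $(T_i(x))_i=(1-\alpha)x_i$. In the coordinates $(x_N,x_i)$, the Jacobian determinant tends to $1-\alpha\ne0$. ∎

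The optimality assertion of the next lemma is known: it is the result of [13] for α ≤ 2/3 and of [16] under the condition F. We give a proof, following the potential argument of [9, 13], because we must not assume that an optimal solution exists.

**Lemma 4.7.** *Suppose that Algorithm A generates an infinite bounded sequence, with limit $\bar x$. Then $u^k\to0$ and $\liminf q_k\ge\alpha/n$. If $\alpha\le2/3$ or the condition F holds, then $\bar x$ is optimal.*

*Proof.* We omit the index $k$. Let $G=c^T(x-\bar x)>0$ and $N=\{i:\bar x_i=0\}$. A step lowers the objective by at least $\alpha\|u\|$, so $\|u\|\le G/\alpha\to0$.

By (2.6), $|x_iu_i|\le K\|u\|^2$. Hence $u_i$ and $s_i$ are $O(G^2)$ for $i\notin N$. By (2.7), $\|x-\bar x\|_\infty\le KG$. Therefore

$$G=s^T(x-\bar x)=\sum_{i\in N}u_i+O(G^3). \tag{4.5}$$

Together with $\|u\|\le G/\alpha$, this gives $\liminf q_k\ge\alpha/n$.

Suppose that some $x'\in S$ has $c^Tx'<c^T\bar x$. Then $s^T(x'-\bar x)$ is a negative constant. Its terms outside $N$ tend to zero, and $x_N'\ge0$. So $\min_{i\in N}s_i$ is eventually below a negative constant.

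Under the condition F, $s$ is continuous at $\bar x$. Then one fixed $i\in N$ has $s_i<0$ for all large $k$. The component $x_i$ eventually increases, which contradicts $\bar x_i=0$.

Now let $\alpha\le2/3$. In the rest of this proof only, put

$$w=\frac{Gu}{\|u\|^2},\qquad d=e-w,\qquad \nu=\max_iw_i-1,\qquad \theta=\frac\alpha{1+\nu},\qquad t=\frac\theta{1-\theta}.$$

Then $G^+=(1-\theta)G$, so $0<\theta<1$, and

$$x_i^+/G^+=(x_i/G)(1+td_i).$$

By (4.5), $\|w\|=G/\|u\|\le2\sqrt n$ for large $k$. Hence $t\ge t_*:=\alpha/(2\sqrt n)$. Also $w_i\to0$ for $i\notin N$, and $\sum_{i\in N}w_i=\|w\|^2+o(1)$. Thus $\sum_{i\in N}d_iw_i\to0$. For each large $k$, some $i_0\in N$ has $w_{i_0}<0$, and so $d_{i_0}>1$.

If $\nu\le0$, all $d_i$ are nonnegative, and $\sum_{i\in N}\log(1+td_i)\ge\log(1+t_*)$.

If $\nu>0$, then $t\le2/(1+3\nu)$. Hence $t\le2$ and $2(1-t\nu)\ge t$. For $z\ge-t\nu$,

$$\log(1+z)\ge z-\frac{z^2}{2(1-t\nu)}\ge z-\frac{z^2}t .$$

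So $\log(1+td_i)\ge td_iw_i$ for all $i$. For $i=i_0$ the left side is at least $\log(1+t_*)$ and the right side is negative.

In both cases

$$\sum_{i\in N}\log(1+td_i)\ge\log(1+t_*)-o(1).$$

Hence $\sum_{i\in N}\log(x_i/G)\to\infty$. This contradicts $x_i\le KG$ for $i\in N$. ∎

We turn to the proofs of the theorems.

*Proof of Theorem 4.1.* Let $I$ be the support of $\bar v$ and $J$ its complement. For large $k$ put

$$\omega_k=\|v_J^k\|+(\|b\|+|\zeta|)/R_k .$$

By (3.10), $\operatorname{dist}(v^k-\bar v,H_I)$ lies between two positive constant multiples of $\omega_k$. By Lemma 4.5, applied to the tails of the run, so does $\|v^k-\bar v\|$.

The same is true of $\|\hat v^k-\bar v\|$, where $\hat v^k=x^k/|c^Tx^k|=v^k/(1-\zeta/R_k)$. The upper bound follows from $\|\hat v^k-v^k\|=O(|\zeta|/R_k)$. For the lower bound, consider $\hat v^k_J$ and $A\hat v^k$, and note that $\zeta=0$ when $b=0$.

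For large $k$ we have $w_i^k>0$ on $I$. So (3.5) gives

$$1-t_k\le\frac{\mu_k}\alpha\le\frac{\|v_J^k\|}{2\alpha\eta},\qquad \|g_J^k\|\le\frac{\|v_J^k\|^2}{2\eta}.$$

By (3.6),

$$\omega_{k+1}\le(1-t_k)\omega_k+\|g_J^k\|=O(\omega_k^2).$$

This is the first assertion. Since $\omega_k\to0$, it also gives $\omega_k\le\exp(-a'2^k)$ for some $a'>0$ and all large $k$. The second assertion follows from $R_k/R_{k+1}=1-t_k=O(\omega_k)$. ∎

*Proof of Theorem 4.2.* We follow the usual scheme for showing that unstable fixed points are avoided; see [7]. The iteration map here is neither smooth nor known to be invertible, and Lemmas 4.5 and 4.6 take the place of those properties.

Fix a non-extreme central ray $\bar v$ with support $I$, so that $H_I\neq\{0\}$. Take $U$ from Lemma 4.5. Let $Z$ be the Borel set of low points whose runs are infinite and have all normalized iterates in $U$.

Suppose that $x,\tilde x\in Z$ and $x-\tilde x\in H_I$. Then $R=\tilde R$, so $v-\tilde v\in H_I$. By (4.3), $v=\tilde v$, and hence $x=\tilde x$. Thus $Z$ meets each translate of $H_I$ in at most one point. By Fubini's theorem, $Z$ is null in $\mathcal A$.

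Every starting point with limit ray $\bar v$ lies in $\bigcup_{k\ge0}T^{-k}(Z)$, which is null by Lemma 4.6. There are only finitely many central rays, so the theorem follows. ∎

*Proof of Theorem 4.3.* Suppose that the algorithm does not stop. In cases (a) and (b), a bounded sequence would converge to an optimal solution by Lemma 4.7, and there is none. In case (c), Lemma 3.8 gives $c^Tx^k\to-\infty$. So the sequence is unbounded, and Theorems 3.1, 4.1 and 4.2 apply. ∎

Theorem 3.1 and Lemma 4.7 also remove the condition F from the criteria for unboundedness in [16, Theorem 3.1 and Corollary 3.6].

**Corollary 4.8.** *For every $\alpha\in(0,1)$ and every infinite run of Algorithm A, the following are equivalent: the sequence is unbounded; $p^k$ converges to a nonpositive vector; $\|u^k\|\to\infty$.*

**Remark 4.9.** In [16, Theorem 3.2], $l$ is the number of unbounded components of $x^k$. In (3.1) it is the number of components of the same order as $\|x^k\|$. This correction is needed even when all feasible points and all rays are nondegenerate.

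To see this, minimize $-x_1-x_2+x_3$ subject to $x_1+x_2+x_3-x_4=-1$ and $x\ge0$, starting with $x_1^0>x_2^0$. Here

$$y=\frac{x_3^2-x_1^2-x_2^2}{\|x\|^2}\in(-1,1),\qquad s=(-1-y,\,-1-y,\,1-y,\,y)^T .$$

Since $p_3>0$, the run is infinite. It is unbounded by Theorem 4.3(b), and $3\notin I$. Both $x_2$ and the ratio $p_1/p_2=x_1/x_2>1$ increase, so (3.1) forces $2\notin I$.

Hence $\bar v=(1,0,0,1)^T$ and $y^k\to-1/2$. Eventually $p_3$ is the only positive component, so $x_3^k\to0$ and

$$x_2^+=x_2\Big(1+\frac{\alpha x_2(1+y)}{x_3(1-y)}\Big).$$

Therefore $x_2^k\to\infty$, although $p_2^k\to0$.
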